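\documentclass{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{rmq}{Remark}

\newcommand{\riskadv}{\mathcal{R}_{adv}}
\newcommand{\valuerand}{\mathcal{V}_{rand}}
\newcommand{\valuedet}{\mathcal{V}_{det}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\poly}{poly}

\title{Mixing Shallow ReLU Networks Can Save Exponential Width\\ in the Adversarial Examples Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how much a neural network gains by playing a mixed strategy against an adversary. With two classes, randomization is useless if all measurable classifiers are allowed, which suggests that a mixture can be traded for one wider network. We show that for ReLU networks with one hidden layer, this trade can cost exponential width. For every $\ell_p$ attack and every large $k$, we construct a binary task on which a mixture of $\poly(k)$ such networks, each of width $\poly(k)$, has adversarial risk at most $1/k$. Every single such network of width $2^k$, with arbitrary real weights, has adversarial risk at least $1/2-1/k$, even against a budget $k$ times smaller. The input dimension is $\poly(k)$ for $p<\infty$ and $k^{O(k)}$ for $p=\infty$. Conversely, on bounded inputs, exponential width suffices to match a finite mixture up to small losses in risk and budget. The main tool is a polynomial bound on the sign-rank of robust networks that makes no assumption on their weights.
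\end{abstract}

\section{Introduction}

Small perturbations of the input can change the prediction of an accurate classifier~\cite{biggio,szegedy}. One proposed defense is to draw the classifier at random after the attacker has moved~\cite{pinot}. Meunier, Scetbon, Pinot, Atif and Chevaleyre~\cite{meunier} proved that the resulting zero-sum game has no duality gap, and they trained mixtures of neural networks to approach its value. They left open the question of when randomization is needed.

For two classes, later work gave a largely negative answer. Among all measurable classifiers, a deterministic one is optimal~\cite{pydi,trillos}, and every mixture is matched by a weighted vote of its members~\cite{gnecco23}. A mixture can beat its own members~\cite{dbouk,gnecco23}, but it is also a larger model than any of them. The relevant competitor is therefore a single network of the same depth that may be much wider. Since one hidden layer already gives universal approximation, one might expect moderate widening to absorb the benefit of mixing. We address two questions.

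\textbf{Q1:} Can a mixture of networks always be replaced by one network of the same depth and polynomially larger width?

\textbf{A1:} No, already for ReLU networks with one hidden layer. We set up the problem in Section~\ref{sec:problem}. In Section~\ref{sec:main} we show that, for each $\ell_p$ attack, there are distributions on which a mixture of total size $\poly(k)$ is almost perfectly robust, while no network of width $2^k$ does noticeably better than a constant classifier. The dimension is polynomial in $k$ when $p<\infty$, and is $k^{O(k)}$ when $p=\infty$. The construction is given in Section~\ref{sec:construction}.

\textbf{Q2:} What does it cost to give up randomization for these networks?

\textbf{A2:} In the worst case, either one more layer or exponential width. On our distributions, a network of size $\poly(k)$ with two hidden layers has no adversarial error. If the depth is kept, we show in Section~\ref{sec:converse} that a width exponential in that of the members always suffices, for finite mixtures on bounded inputs and up to small losses in risk and budget.

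\section{The Derandomization Problem}
\label{sec:problem}

\subsection{A Motivating Example}
\label{sec:example}

Suppose that the input consists of $L$ real numbers, all with the sign of the label, and that the two labels are equally likely. The attacker may overwrite $j$ of the numbers. The classifier that returns the sign of a random coordinate has adversarial risk $j/L$.

The sum of the coordinates is defeated by a single large outlier, and no polynomial of degree at most $j$ does much better. Indeed, take a monomial of top degree. It involves at most $j$ variables. The attacker sends these to infinity along a direction in which the top-degree part does not vanish. The sign of the polynomial then no longer depends on the other coordinates, so one whole class is lost and the adversarial risk is at least $1/2$.

The mixture succeeds because it discards the magnitude of each score before combining the scores. Our construction produces the same effect with a norm-bounded attacker, and with wide networks in place of polynomials.

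\subsection{General setting}

Let $\PP$ be a Borel probability distribution on $\RR^d\times\{-1,+1\}$ and let $p\in[1,\infty]$. A \emph{shallow network of width $M$} is a function
\[
f(x)=a_0+\sum_{j=1}^M a_j\big(\langle w_j,x\rangle+b_j\big)_+ ,
\]
where $t_+=\max(t,0)$ and all parameters are arbitrary real numbers. We write $\FF_M$ for the set of these functions. Any continuous activation with finitely many affine pieces reduces to this case at the cost of a constant factor in the width.

\subsection{Pure and Mixed Values of the Game}

We use the $0/1$ loss and the definitions of~\cite{meunier}. The adversarial risk of a distribution $\mu$ over classifiers is
\[
\riskadv^\varepsilon(\mu):=\EE_{(x,y)\sim\PP}\Big[\sup_{\|x'-x\|_p\le\varepsilon}\ \Pr_{f\sim\mu}\big(yf(x')\le0\big)\Big].
\]
The attacker knows $\mu$ but not the draw. For a single classifier we put $\riskadv^\varepsilon(f):=\riskadv^\varepsilon(\delta_f)$. We call $f$ \emph{robust} at $(x,y)$ if $yf>0$ on the whole ball of radius $\varepsilon$ around $x$. The standard risk is the case $\varepsilon=0$. The deterministic and randomized values at width $M$ are
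\[
\valuedet^\varepsilon(M):=\inf_{f\in\FF_M}\riskadv^\varepsilon(f),\qquad
\valuerand^\varepsilon(M):=\inf_{\mu\text{ on }\FF_M}\riskadv^\varepsilon(\mu).
\]

\begin{rmq}
By~\cite[Theorem 1]{meunier}, $\valuerand^\varepsilon(M)$ equals the risk that a randomized attacker can force when it moves first. Hence $\valuedet^\varepsilon(M)-\valuerand^\varepsilon(M)$ is the duality gap of the game in which the classifier must be deterministic. This gap vanishes for $\varepsilon=0$. It never exceeds $1/2$, because $\FF_M$ contains the constant classifiers.
\end{rmq}

\section{The Price of Determinism in the Adversarial Game}
\label{sec:main}

\subsection{An Exponential Separation}

The following theorem is the main result of the paper. All proofs are in the supplementary material.

\begin{thm}
\label{thm:main}
Let $p\in[1,\infty]$. There is a constant $C_p$ such that, for every integer $k\ge C_p$, there exist a dimension $d$, a distribution $\PP$ on $\RR^d\times\{-1,+1\}$ with equally likely labels, and a budget $\varepsilon>0$ with the following properties.
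\begin{enumerate}
\item There are at most $k^{C_p}$ shallow networks, each of width at most $k^{C_p}$ and of standard risk zero, whose uniform mixture $\mu$ satisfies
\[
\riskadv^{k\varepsilon}(\mu)\le\frac1k .
\]
\item Every shallow network $f$ of width at most $2^k$ satisfies
\[
\riskadv^{\varepsilon}(f)\ge\frac12-\frac1k .
\]
\item Some ReLU network with two hidden layers and at most $k^{C_p}$ units has adversarial risk zero at budget $k\varepsilon$.
\end{enumerate}
If $p<\infty$, then $d\le k^{C_p}$ and the clean inputs lie in $\{0,1\}^d$. If $p=\infty$, then $d\le k^{C_pk}$.
\end{thm}

\begin{corollary}
\label{cor:gap}
For these distributions and every width $M$ with $k^{C_p}\le M\le 2^k$,
\[
\valuedet^\varepsilon(M)-\valuerand^\varepsilon(M)\ge\frac12-\frac2k .
\]
\end{corollary}

The duality gap thus stays close to its largest possible value over an exponentially long range of widths. The obstruction does not depend on the training method or on the amount of data. It applies in particular to any weighted average of the scores of the members of $\mu$, since such an average is again a shallow network.

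\subsection{Exponential Width Suffices}
\label{sec:converse}

The next proposition shows that the blow-up in Theorem~\ref{thm:main} is of the right type. Up to the polynomial in the exponent, no larger separation is possible with comparable input range and slack in the budget.

\begin{prop}
\label{prop:converse}
There is an absolute constant $C_0$ such that the following holds for every $p\in[1,\infty]$. Let the clean inputs lie in $[-R,R]^d$, let $0<\gamma\le\varepsilon\le R$ and $0<\delta<1$. For every mixture $\mu$ of $L$ shallow networks of width $m\ge1$, there is a shallow network $f$ of width at most $L\,(2dR/(\gamma\delta))^{C_0m}$ with
\[
\riskadv^{\varepsilon-\gamma}(f)\le\riskadv^\varepsilon(\mu)+\delta .
\]
\end{prop}

\section{Building the Hard Distribution}
\label{sec:construction}

\subsection{The Task and the Mixture}

Until Section~\ref{sec:infty}, $p$ is finite and $k$ is large in terms of $p$. We use the following integer parameters, all bounded by polynomials in $k$, and the fraction $\kappa:=k^{-4\lceil p\rceil}$:
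\begin{gather*}
J=k^5,\qquad K=2k(J+1),\qquad \beta=4k(K+2),\qquad q=4\beta J/\kappa,\\
r=(J+1)q,\qquad d_0=(2r+2)\beta,\qquad L=(4Jd_0/\kappa)^2,\qquad d=Ld_0 .
\end{gather*}
We also put $W=2^k$ and $H=W^{K+2}$, so that $H^4=2^\beta$. The budget is
\[
\varepsilon:=2(\kappa L)^{1/p}.
\]

An input consists of $L$ blocks of $d_0$ bits. Each block encodes a number that has the sign of the label.

\begin{definition}[The distribution $\PP_k$]
\label{def:distribution}
For a scale $s\in\{1,\dots,K\}$, let $I_s=\{W^s,\dots,2W^s-1\}$. Given $s$ and a label $y$, draw independently and uniformly
\[
A,B\in\{0,\dots,H-1\}^r,\qquad C\in\{H^3,\dots,2H^3-1\},\qquad t\in yI_s,
\]
and set $C'=\langle A,B\rangle+C-t$. The $2r+2$ integers in $(A,B,C,C')$ lie in $[0,2^\beta)$. Let $\nu_{s,y}$ be the law of their concatenated binary expansions. Under $\PP_k$, the pair $(s,y)$ is uniform and the input has law $\nu_{s,y}^{\otimes L}$.
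\end{definition}

We call the bits of $A$ and $C'$, over all blocks, the \emph{left} coordinates. The bits of $B$ and $C$ are the \emph{right} coordinates.

The number $t=\langle A,B\rangle+C-C'$ is a quadratic function of the bits of a block, so a small shallow network computes it. Flipping one high-order bit turns it into an outlier, as in Section~\ref{sec:example}, but the attacker can afford this in few blocks.

\begin{prop}
\label{prop:mixture}
There are shallow networks $f_1,\dots,f_L$ of width $2r\beta^2+4\beta$, each of standard risk zero under $\PP_k$, whose uniform mixture has adversarial risk at most $1/k$ at budget $k^2\varepsilon$. At the same budget, the classifier $\sum_j\max(-1,\min(1,f_j))$ has adversarial risk zero.
\end{prop}

\subsection{From Robust Accuracy to Worst-Case Correctness}

The \emph{sign-rank} of a matrix $F$ with entries $\pm1$ is the least rank of a real matrix $Z$ such that $F(u,v)Z(u,v)>0$ for all $u,v$. For two lists of strings $u,v\in(\{0,1\}^J)^J$, let $i(u,v)$ be the largest index $i$ with $u_i=v_i$, or $0$ if there is none. Put
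\[
F_J(u,v):=(-1)^{i(u,v)} .
\]
We rely on one published lower bound.

\begin{thm}[Chattopadhyay and Mande~\cite{cm}]
\label{thm:cm}
There is $c_0>0$ such that the sign-rank of $F_J$ is at least $2^{c_0J^{1/4}}$ for all large $J$.
\end{thm}

Their result is the bound $2^{\Omega(n^{1/4})}$ for such an alternating list of equalities on $n$ bits in total. That list is a submatrix of $F_J$ once $J\ge n+2$: pad the strings with zeros and fix the unused strings.

Theorem~\ref{thm:cm} concerns classifiers that are right on every entry. We must rule out classifiers that are robust on only slightly more than half of the data. The next proposition connects the two.

\begin{prop}
\label{prop:embedding}
Let $f:\RR^d\to\RR$ be any function with $\riskadv^\varepsilon(f)<\frac12-\frac1{2k}$ under $\PP_k$. Then there are vectors $x_u\in\{0,1\}^d$ supported on the left coordinates and $x'_v\in\{0,1\}^d$ supported on the right coordinates such that
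\[
F_J(u,v)\,f(x_u+x'_v+\xi)>0\qquad\text{for all }u,v\text{ and all }\|\xi\|_\infty\le1/d .
\]
\end{prop}

In the proof, $u$ and $v$ are encoded separately with shared randomness, so that the combined input is close to a sample of some $\nu_{s,y}^{\otimes L}$ with $y=F_J(u,v)$. By concentration of measure, this input lies well inside the attack ball of a robust point, except with a probability small enough for a union bound over all pairs.

Proposition~\ref{prop:embedding} already settles the case of models whose score has low rank.

\begin{corollary}
\label{cor:trees}
Let $p<\infty$. Under $\PP_k$, every sum of axis-aligned decision trees with at most $2^k$ real-valued leaves in total has adversarial risk at least $\frac12-\frac1{2k}$ at budget $\varepsilon$. The same holds for every Gaussian kernel machine $a_0+\sum_j a_je^{-b_j\|x-z_j\|_2^2}$ with at most $2^k$ centers. In contrast, a mixture of $L$ sums of $\poly(k)$ trees of depth two has adversarial risk at most $1/k$ at budget $k^2\varepsilon$.
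\end{corollary}

\subsection{Robust Networks Have Small Sign-Rank}

ReLU networks need a further argument, because a small shallow network can have exponential sign-rank. In fact $F_J$ itself is computed on Boolean inputs by $O(J)$ units with exponentially large weights. We show that this cannot happen when the sign of the network is stable near each input.

\begin{thm}
\label{thm:rank}
Let $(x_u)_u$ and $(x'_v)_v$ be finite families in $\{0,1\}^d$, supported on two disjoint sets of coordinates. Let $F$ be a matrix with entries $\pm1$ and let $f\in\FF_M$, with $M\ge1$. If
\[
F(u,v)\,f(x_u+x'_v+\xi)>0\qquad\text{for all }u,v\text{ and all }\|\xi\|_\infty\le1/d,
\]
then the sign-rank of $F$ is $O(M^{21}d^8)$, with an absolute implied constant.
\end{thm}

The hyperplanes of the units may cut the small cubes, and the values of $f$ may be arbitrarily small compared with its weights. So it is not enough to approximate each unit uniformly. Instead we merge nearly coincident hyperplanes and order the merged units by size. For each entry, we find the largest unit that bends near the input. We then average the network along a short segment that crosses this bend and avoids the bends of all larger units. The average is not too small compared with that unit, and a matrix of polynomial rank approximates it well enough to have the same sign.

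\subsection{The Case of $\ell_\infty$ Attacks}
\label{sec:infty}

We derive the case $p=\infty$ from the case $p=2$. The input is spread over many coordinates and hidden by noise in the unused directions. A network of width $2^k$ then has too few units to distinguish the image of an $\ell_2$ perturbation from a suitable $\ell_\infty$ perturbation.

\begin{prop}
\label{prop:infty}
Let $k\ge32$ and let $\PP$ be a distribution on $\{0,1\}^d\times\{-1,+1\}$. There exist $D\le(2d)^{2k}$, a linear map $\Pi:\RR^D\to\RR^d$ and a distribution $\widetilde\PP$ on $\RR^D\times\{-1,+1\}$ with the following properties.
\begin{enumerate}
\item We have $\|\Pi x\|_2\le\|x\|_\infty$ for all $x$, and $(\Pi x,y)$ has law $\PP$ when $(x,y)\sim\widetilde\PP$.
\item Suppose that every shallow network of width $2^k$ has $\ell_2$ adversarial risk at least $V$ under $\PP$ at budget $\varepsilon$. Then every shallow network of width $2^k$ has $\ell_\infty$ adversarial risk at least $V-\frac1{2k}$ under $\widetilde\PP$ at budget $k\varepsilon$.
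\end{enumerate}
\end{prop}

\section{Related Work and Discussions}

\textbf{Randomized classifiers.} The game is that of~\cite{meunier}, which builds on~\cite{pinot}. Dbouk and Shanbhag~\cite{dbouk} compare a mixture with its members. The closest work is that of Gnecco Heredia et al.~\cite{gnecco23}, who study when a mixture beats its base class and show that, for two labels, a thresholded vote is always at least as good. Part 3 of Theorem~\ref{thm:main} and the last step of Proposition~\ref{prop:converse} use this voting idea. Our lower bound shows that the extra layer used by the vote cannot be removed at polynomial cost. With three or more labels, randomization can help even among all measurable classifiers, for combinatorial reasons~\cite{gnecco25,zhang}. That effect does not occur with two labels.

\textbf{Robustness and model size.} Robust classifiers may have to be much larger than accurate ones~\cite{nakkiran,li}. Those results do not separate mixtures from single networks. Concentration of measure is known to turn rare errors into a large adversarial risk~\cite{gilmer,mahloujifar}, and Proposition~\ref{prop:embedding} uses the contrapositive. A mixture can escape this argument because its members fail under different perturbations.

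\textbf{Sign-rank and depth separation.} Sign-rank gives exponential lower bounds for shallow threshold circuits~\cite{forster,forsteretal} and ReLU circuits~\cite{mukherjee} under restrictions on the first-layer weights. For explicit Boolean functions and unrestricted weights, the known bounds are polynomial; see for instance~\cite{kane}. Theorem~\ref{thm:rank} replaces the restriction on the weights by robustness of the output. The depth separations of~\cite{eldan,daniely,safran} concern approximation in mean square, which does not constrain a network that only needs the correct sign. The last of these also uses a randomized reduction from a worst-case circuit bound.

Several ingredients of Proposition~\ref{prop:embedding} have known sources. Hashing equalities to obtain a random matrix of low rank is standard, and Alman and Williams~\cite{alman} use it to bound the probabilistic sign-rank of threshold circuits. Bouland et al.~\cite{bouland} show that composition with a gapped majority can increase sign-rank. The masking of an inner product comes from secure computation~\cite{beaver,fkn}.

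\textbf{Limitations.} Our distributions are designed for the separation, and the polynomial exponents are large. We make no claim about the gain on natural images. For $\ell_\infty$ attacks the separation in width is exponential, but the dimension is not polynomial in $k$, and we do not know whether it can be. We also do not treat smooth activations or deeper networks. Lower bounds for the latter need another method, since two hidden layers compute $F_J$ robustly at polynomial size.

\newpage
\appendix
\section*{Supplementary material}

\section{Notations}

For an affine function $G(x)=\langle w,x\rangle+b$, in any dimension, we put $\|G\|:=\|w\|_1+|b|$. Thus $|G(x)|\le2\|G\|$ whenever $\|x\|_\infty\le2$. The total variation distance between two laws is the largest difference between the probabilities that they give to an event. Two laws at distance $\alpha$ can be coupled to agree with probability $1-\alpha$. Translating the uniform law on $n$ consecutive integers by an integer $a$ moves it by at most $|a|/n$ in this distance.

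A function of $(u,v)$ is viewed as a matrix, and products of such functions are entrywise. Rank is subadditive, and it is submultiplicative under entrywise products. A polynomial of degree $n$ in $\alpha(u)+\alpha'(v)$ has rank at most $n+1$.

\section{Useful Lemmas}

\begin{lemma}[McDiarmid's inequality~\cite{mcdiarmid}]
\label{lem:mcd}
Let $X$ consist of $L$ independent blocks in $\{0,1\}^{d_0}$, and let $\Delta$ be the Hamming distance from $X$ to a fixed nonempty set. For $a\ge0$, each of the events $\Delta\ge\EE\Delta+a$ and $\Delta\le\EE\Delta-a$ has probability at most $\exp(-2a^2/(Ld_0^2))$.
\end{lemma}

\begin{lemma}
\label{lem:smallball}
Let $\xi$ be uniform on $[-\frac1{2d},\frac1{2d}]^d$ and let $a>0$.
\begin{enumerate}
\item If $w\ne0$ and $b\in\RR$, then $\Pr(|\langle w,\xi\rangle+b|\le a\|w\|_1)\le2d^2a$.
\item If $G\ne0$ is affine and $x\in\{0,1\}^d$, then $\Pr(|G(x+\xi)|\le a\|G\|)\le8d^2a$.
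\end{enumerate}
\end{lemma}
\begin{proof}
For the first claim, choose $i$ with $|w_i|\ge\|w\|_1/d$ and condition on the other coordinates. The event confines $\xi_i$ to an interval of length at most $2ad$, and $\xi_i$ has density $d$.

For the second, we may assume $a<1/8$. Let $w$ be the linear part of $G$. If $\|w\|_1\ge\|G\|/4$, apply the first claim with $4a$. Otherwise $|G(x+\xi)|\ge(\frac34-\frac24)\|G\|>a\|G\|$ for every $\xi$.
\end{proof}

\begin{lemma}
\label{lem:window}
Let $n$ and $1/h$ be positive integers, let $8h\le\omega\le1$, and put $\eta=h^2/n$. The polynomial
\[
P(t)=\big(1-(t/\omega)^{2n/h}\big)^n
\]
satisfies $0\le P\le1$ on $[-\omega,\omega]$, $P(t)\ge1/2$ for $|t|\le\omega-2h$, and $|P(t)|\le2^{-n}$ when $t$ is within $\eta$ of $\pm\omega$.
\end{lemma}
\begin{proof}
The first claim is clear. If $|t|\le\omega-2h$, then $(t/\omega)^{2n/h}\le(1-2h)^{2n/h}\le e^{-4n}\le1/(2n)$, which gives the second. If $t$ is within $\eta$ of $\pm\omega$, then $|t|/\omega$ is within $h/(8n)$ of $1$. Hence $(t/\omega)^{2n/h}\in[3/4,e^{1/4}]$, which gives the third.
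\end{proof}

\begin{lemma}
\label{lem:affine}
If $\lambda:\RR\to\RR$ is affine and $I\subset[-1,1]$ is an interval of length $a\in(0,1]$, then $\int_I|\lambda|\ge a^2\|\lambda\|/9$.
\end{lemma}
\begin{proof}
Let $t_0$ be the midpoint of $I$. Pairing $t_0+t$ with $t_0-t$ gives $\int_I|\lambda|\ge a|\lambda(t_0)|$ and $\int_I|\lambda|\ge a^2|\lambda'|/4$. Now use $\|\lambda\|\le|\lambda(t_0)|+2|\lambda'|$.
\end{proof}

\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:mixture}}

\begin{proof}
Let $g(z)=2(z-5/4)_+-2(z-7/4)_+$. This function equals $0$ for $z\le5/4$ and $1$ for $z\ge7/4$. If two real numbers are within $1/8$ of two bits, then $g$ of their sum is the product of the bits.

Let $A_{h,i},B_{h,i},C_i,C'_i$ denote the input coordinates that hold the bits of weight $2^i$ in block $j$. Define
\[
f_j=\sum_{h=1}^r\sum_{i,i'=0}^{\beta-1}2^{i+i'}g(A_{h,i}+B_{h,i'})+\sum_{i=0}^{\beta-1}2^i\big(g(2C_i)-g(2C'_i)\big).
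\]
This network has width $2r\beta^2+4\beta$. If no coordinate of block $j$ is moved by more than $1/8$, then $f_j$ equals the number $t$ of that block, so $yf_j\ge1$. In particular its standard risk is zero.

A perturbation of $\ell_p$ norm at most $k^2\varepsilon$ moves at most
\[
(8k^2\varepsilon)^p=(16k^2)^p\kappa L\le k^{3p}\kappa L\le L/k
\]
coordinates by more than $1/8$, provided $k\ge16$. So under any such perturbation, at most $L/k$ indices $j$ fail to satisfy $yf_j\ge1$. This bounds the risk of the mixture by $1/k$. It also gives $y\sum_j\max(-1,\min(1,f_j))\ge L-2L/k>0$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:embedding}}

\begin{proof}
\textbf{Step 1: choice of scales.} Let $E_y$ be the set of $x\in\{0,1\}^d$ such that $f$ is robust at $(x,y)$. Call a scale $s$ \emph{good} if $\nu_{s,y}^{\otimes L}(E_y)\ge\frac1{2k}$ for both labels. At any other scale, the robust accuracy is at most $\frac12+\frac1{4k}$. If $\alpha$ is the fraction of good scales, the hypothesis gives
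\[
\frac12+\frac1{2k}<\frac12+\frac1{4k}+\frac\alpha2 .
\]
Hence there are more than $K/(2k)=J+1$ good scales. Fix good scales $s_0<s_1<\dots<s_J$.

\textbf{Step 2: encoding one block.} A \emph{seed} consists of the following independent uniform objects:
\begin{itemize}
\item a function $\pi:\{0,1\}^J\to\{1,\dots,q\}$;
\item numbers $c_i\in I_{s_i}$ for $0\le i\le J$;
\item masks $R,R'\in\{0,\dots,H-1\}^r$ and $T\in\{H^3,\dots,2H^3-1\}$.
\end{itemize}
Let $u_0=v_0$ be the zero string, and index the $r$ coordinates by $\{0,\dots,J\}\times\{1,\dots,q\}$. Let $a(u)$ have entry $(-1)^ic_i$ at position $(i,\pi(u_i))$, and let $b(v)$ have entry $1$ at position $(i,\pi(v_i))$, for each $i$. All other entries are zero. Set
\[
A=R+a(u),\qquad C'=T+\langle A,R'\rangle,\qquad B=R'+b(v),\qquad C=T-\langle R,b(v)\rangle .
\]
The encoded block consists of the binary expansions of these integers modulo $2^\beta$. For a fixed seed, its left coordinates depend only on $u$ and its right coordinates only on $v$. Moreover,
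\begin{equation}
\label{eq:mask}
\langle A,B\rangle+C-C'=\langle A-R,b(v)\rangle=\langle a(u),b(v)\rangle=:\tilde t .
\end{equation}

\textbf{Step 3: comparison with the data.} Fix $(u,v)$ and put $i_*=i(u,v)$, $s=s_{i_*}$ and $y=(-1)^{i_*}$. We claim that the encoded block can be coupled with a sample of $\nu_{s,y}$ at expected Hamming distance at most $\kappa/2$.

Condition on $\pi$ and the $c_i$, which determine $\tilde t$. Then $A$ and $B$ are independent translates of uniform vectors. Given these, $C$ is a translate of $T$ by at most $(J+1)H$. Since $\|a(u)\|_1\le4W^K$, the conditional law of $(A,B,C)$ is within total variation
\[
\frac{4W^K}H+\frac{J+1}H+\frac{J+1}{H^2}\le\frac1W
\]
of the uniform law of Definition~\ref{def:distribution}. Therefore the joint law of $(A,B,C)$ and $\tilde t$ is within $1/W$ of the product of that uniform law and the law of $\tilde t$.

Except with probability $J/q$, we have $\pi(u_i)\ne\pi(v_i)$ whenever $u_i\ne v_i$. In that case $\tilde t$ equals
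\[
yc_{i_*}+\sum_{i<i_*:\ u_i=v_i}(-1)^ic_i .
\]
The sum on the right is independent of $c_{i_*}$ and has absolute value at most $4W^{s-1}$, while $I_s$ has $W^s$ elements. So the law of $\tilde t$ is within $J/q+4/W$ of the uniform law on $yI_s$.

By~\eqref{eq:mask}, replacing $\tilde t$ with $(A,B,C)$ fixed changes only the $\beta$ bits of $C'$. Composing the two couplings gives an expected Hamming distance of at most
\[
\frac{d_0}W+\beta\Big(\frac Jq+\frac4W\Big)=\frac\kappa4+\frac{d_0+4\beta}{2^k}\le\frac\kappa2
\]
for large $k$. This proves the claim.

\textbf{Step 4: concentration.} Encode $L$ blocks with independent seeds, using the same $L$ seeds for every pair $(u,v)$. The resulting input has the form $x_u+x'_v$, with the required supports.

Fix $(u,v)$, with $s$ and $y$ as above, and let $\Delta$ denote the Hamming distance to $E_y$. Under $\nu_{s,y}^{\otimes L}$ we have $\Delta=0$ with probability at least $\frac1{2k}$. By Lemma~\ref{lem:mcd}, the mean of $\Delta$ under this law is at most
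\[
d_0\sqrt{L\ln(2k)/2}\le Jd_0\sqrt L=\kappa L/4 .
\]
Applying the coupling of Step 3 in each block gives $\EE\,\Delta(x_u+x'_v)\le3\kappa L/4$. The encoded blocks are independent, so Lemma~\ref{lem:mcd} also gives
\[
\Pr\big(\Delta(x_u+x'_v)>\kappa L\big)\le\exp\Big(-\frac{2(\kappa L/4)^2}{Ld_0^2}\Big)=e^{-2J^2}.
\]
There are $2^{2J^2}$ pairs $(u,v)$. Hence, for some choice of seeds, every $x_u+x'_v$ is within Hamming distance $\kappa L$ of $E_{F_J(u,v)}$. It is then within $\ell_p$ distance $(\kappa L)^{1/p}=\varepsilon/2$ of that set.

Finally, $\|\xi\|_\infty\le1/d$ implies $\|\xi\|_p\le1\le\varepsilon/2$. So $x_u+x'_v+\xi$ lies in the attack ball of a point of $E_{F_J(u,v)}$, where $f$ has the sign $F_J(u,v)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rank}}

\begin{proof}
Absorb the units with $w_j=0$ into the constant term. Put
\[
U=4d^2M,\qquad\Gamma=2^{d+4}d^2M^2,\qquad Q=100M\Gamma^2,\qquad h=\frac1{8(M+2)} .
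\]
Note that $1/\Gamma\le h$.

\textbf{Step 1: a transversal direction.} By the first part of Lemma~\ref{lem:smallball} and a union bound, there is a vector $e$ with $\|e\|_\infty\le\frac1{2d}$ and $|\langle w_j,e\rangle|\ge\|w_j\|_1/U$ for all $j$. Using $t_+=t+(-t)_+$, we may assume $\langle w_j,e\rangle>0$, at the cost of adding an affine function to the network. Define the affine functions
\[
\tau_j(z)=-\frac{\langle w_j,z\rangle+b_j}{\langle w_j,e\rangle}.
\]
Their linear parts have $\ell_1$ norm at most $U$. For suitable affine functions $g_0,g_1,\dots$, we have for all $z$ and $t$
\[
f(z+te)=g_0(z+te)+\sum_j g_j(z+te)\,\one_{t>\tau_j(z)} .
\]

\textbf{Step 2: merging close hyperplanes.} There are fewer than $M^2$ distances $\|\tau_j-\tau_{j'}\|$ with $j<j'$. So for some integer $0\le i\le M^2$ and $\rho=Q^{-i}$, none of them lies in $(\rho/Q,\rho]$. Since $Q>2$, the relation $\|\tau_j-\tau_{j'}\|\le\rho/Q$ is an equivalence relation.

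Let $N\le M$ be the number of classes. For each class $c$, let $T_c$ be one of its functions $\tau_j$, and let $G_c$ be the sum of its functions $g_j$. Number the classes so that
\[
\|G_1\|\ge\dots\ge\|G_N\|,
\]
and put $G_{N+1}=0$.

Apply the second part of Lemma~\ref{lem:smallball}, with $a=1/\Gamma$, to all points of $\{0,1\}^d$ and all nonzero functions among the $G_c$ and the $T_c-T_{c'}$ with $c<c'$. The total failure probability is at most $2^dM^2\cdot8d^2/\Gamma=1/2$. We can therefore fix $\xi$ with $\|\xi\|_\infty\le\frac1{2d}$ such that, for every entry $(u,v)$, the point $z=x_u+x'_v+\xi$ and the \emph{breakpoints} $t_c=T_c(z)$ satisfy
\begin{equation}
\label{eq:generic}
|G_c(z)|\ge\|G_c\|/\Gamma,\qquad|t_c-t_{c'}|\ge\rho/\Gamma\quad(c\ne c').
\end{equation}
For each entry, define the piecewise affine function
\[
\phi(t)=g_0(z+te)+\sum_{c=1}^N G_c(z+te)\,\one_{t>t_c},\qquad t\in[-1,1].
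\]
Let $\delta=2\rho/Q$, so that $50\delta\le\rho/\Gamma\le h$. If $j$ belongs to class $c$, then $|\tau_j(z)-t_c|\le\delta$. Hence $\phi(t)=f(z+te)$ when $t$ is farther than $\delta$ from all breakpoints. Since $\|\xi+te\|_\infty\le1/d$, the hypothesis yields
\begin{equation}
\label{eq:positive}
F(u,v)\phi(t)>0\qquad\text{if }|t|\le1\text{ and }|t-t_c|>\delta\text{ for all }c .
\end{equation}

\textbf{Step 3: matrices of low rank.} Let $n$ be the least integer with $2^n>72M\Gamma^3/\rho^2$, and let $\eta=h^2/n$. Then $n=O(M^2\log Q)=O(M^3d)$.

Write $t_c=\alpha_c(u)+\alpha'_c(v)$, where $\alpha_c(u)$ is the linear part of $T_c$ applied to $x_u$. Thus $|\alpha_c(u)|\le U$. Let $\hat t_c$ be obtained by rounding $\alpha_c(u)$ to the nearest multiple of $\eta$. Then $|\hat t_c-t_c|\le\eta$. Any function of $\hat t_c$ has $O(U/\eta)$ distinct rows, and so has rank $O(U/\eta)=O(M^6d^3)$.

For $1\le c\le N+1$, let $\omega_c=1-8hc\in[8h,1-8h]$, and let $P_c$ be the polynomial of Lemma~\ref{lem:window} with $\omega=\omega_c$. Its degree is $2n^2/h=O(M^7d^2)$. Define the selectors
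\[
\chi_c=\one_{|\hat t_c|\le\omega_c-4h}\quad(c\le N),\qquad\chi_{N+1}=1,
\]
and the averages
\[
S_c=\int_{-\omega_c}^{\omega_c}\phi(t)P_c(t)\,dt .
\]
We approximate $S_c$ by
\[
\widehat S_c=\int_{-\omega_c}^{\omega_c}g_0(z+te)P_c(t)\,dt+\sum_{c'=1}^N\int_{l_{c,c'}}^{\omega_c}G_{c'}(z+te)P_c(t)\,dt,
\qquad
l_{c,c'}=\begin{cases}-\omega_c&\text{if }\hat t_{c'}\le-\omega_c,\\ t_{c'}&\text{if }|\hat t_{c'}|<\omega_c,\\ \omega_c&\text{if }\hat t_{c'}\ge\omega_c.\end{cases}
\]
The rounded breakpoint selects the case, but the middle case uses the exact breakpoint. The integrals are oriented integrals of polynomials.

An affine function of $z$ has rank at most two, and $G_{c'}(z+te)$ is $G_{c'}(z)$ plus a fixed multiple of $t$. So an integral with constant limits has rank at most two. An integral with lower limit $t_{c'}$ has the form $G_{c'}(z)P^{(1)}(t_{c'})+P^{(2)}(t_{c'})$, for two polynomials of degree at most $\deg P_c+2$. It thus has rank $O(M^7d^2)$. Multiplying by the indicators of the three cases and by $\chi_c$, we obtain
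\begin{equation}
\label{eq:rank}
\operatorname{rank}(\chi_c\widehat S_c)=O\big(M\cdot(M^6d^3)^2\cdot M^7d^2\big)=O(M^{20}d^8).
\end{equation}

\textbf{Step 4: the approximation error.} Fix an entry, and let $c$ be the first index with $\chi_c=1$. We show in this step and the next that $F(u,v)\widehat S_c>0$.

For $c'<c$ we have $|\hat t_{c'}|>\omega_{c'}-4h\ge\omega_c+4h$. So $t_{c'}$ and $\hat t_{c'}$ lie outside the window $[-\omega_c,\omega_c]$, on the same side, and class $c'$ contributes equally to $S_c$ and $\widehat S_c$.

For $c'\ge c$, the two contributions differ at most by an integral between $t_{c'}$ and an endpoint of the window, and only if these are within $\eta$ of each other. On that interval, $|P_c|\le2^{-n}$ and $|G_{c'}(z+te)|\le2\|G_c\|$. Since $2\eta\le1$,
\begin{equation}
\label{eq:error}
|\widehat S_c-S_c|\le M2^{-n}\|G_c\| .
\end{equation}

\textbf{Step 5: the size of the average.} We first find an affine piece $\lambda$ of $\phi$ and an open interval $I$ on which $\phi=\lambda$, such that
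\begin{equation}
\label{eq:piece}
|I|=\rho/\Gamma,\qquad I\subset[-\omega_c+2h,\omega_c-2h],\qquad\|G_c\|\le2\Gamma\|\lambda\| .
\end{equation}
If $c=N+1$, the window contains no breakpoint and we take $I=(0,\rho/\Gamma)$. If $c\le N$, then $|t_c|\le\omega_c-3h$. The two pieces adjacent to $t_c$ differ by $t\mapsto G_c(z+te)$, whose norm is at least $\|G_c\|/\Gamma$ by~\eqref{eq:generic}. Let $\lambda$ be the piece of larger norm, and let $I$ be the interval of length $\rho/\Gamma$ adjacent to $t_c$ on its side. By~\eqref{eq:generic}, $I$ contains no breakpoint. In both cases $\lambda\ne0$, by~\eqref{eq:positive} at the midpoint of $I$.

Only the classes $c'\ge c$ have breakpoints in the window. Each changes the affine piece by a function of norm at most $2\|G_c\|$. So every piece in the window has a slope of absolute value at most
\[
\|\lambda\|+2M\|G_c\|\le5M\Gamma\|\lambda\| .
\]
Let $t$ be a point of the window, not a breakpoint, with $F(u,v)\phi(t)<0$. By~\eqref{eq:positive} it is within $\delta$ of a breakpoint. The point at distance $2\delta$ from that breakpoint, on the same side as $t$, belongs to the same piece and satisfies the conditions of~\eqref{eq:positive}. Hence $|\phi(t)|\le2\delta\cdot5M\Gamma\|\lambda\|$. The set of such $t$ has measure at most $2M\delta$. The integral of $|\phi|$ over it is therefore at most
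\[
20M^2\Gamma\delta^2\|\lambda\|=\frac{80M^2\Gamma\rho^2}{Q^2}\|\lambda\|\le\frac{\rho^2\|\lambda\|}{100\,\Gamma^2}.
\]
We have $0\le P_c\le1$ on the window and $P_c\ge1/2$ on $I$. Lemma~\ref{lem:affine} now gives
\[
F(u,v)S_c\ \ge\ \frac12\int_I|\lambda|-\frac{2\rho^2\|\lambda\|}{100\,\Gamma^2}\ \ge\ \Big(\frac1{18}-\frac1{50}\Big)\frac{\rho^2\|\lambda\|}{\Gamma^2}\ \ge\ \frac{\rho^2\|\lambda\|}{36\,\Gamma^2}.
\]
By~\eqref{eq:error}, \eqref{eq:piece} and the choice of $n$,
\[
|\widehat S_c-S_c|\le2M\Gamma2^{-n}\|\lambda\|<\frac{\rho^2\|\lambda\|}{36\,\Gamma^2}.
\]
Thus $F(u,v)\widehat S_c>0$.

\textbf{Step 6: conclusion.} Let $Z=\sum_{c=1}^{N+1}\theta^c\chi_c\widehat S_c$. At each entry, the first nonzero term of this sum has the sign of $F$. There are finitely many entries, so $Z$ has the sign pattern of $F$ when $\theta>0$ is small enough. By~\eqref{eq:rank}, its rank is $O(M^{21}d^8)$.
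\end{proof}

\subsection{Proof of Proposition~\ref{prop:infty}}

\begin{proof}
\textbf{The distribution.} Let $\Omega$ be a uniform probability space of size $D\le(2d)^{2k}$ that carries $2k$-wise independent uniform signs $\sigma=(\sigma_1,\dots,\sigma_d)$. For example, take a uniform polynomial of degree less than $2k$ over a field of characteristic two with between $d$ and $2d$ elements, evaluate it at $d$ distinct points, and keep one bit of each value. The moments of $\langle\sigma,a\rangle$ up to order $2k$ are those of a sum with independent signs. In particular, for $\|a\|_2=1$,
\begin{equation}
\label{eq:moments}
\EE\langle\sigma,a\rangle^2=1,\qquad\EE\langle\sigma,a\rangle^4\le3,\qquad\EE\langle\sigma,a\rangle^{2k}\le(2k)^k .
\end{equation}
Identify $\RR^D$ with the functions on $\Omega$, and put
\[
\Pi x=\EE[x\sigma],\qquad\Lambda_0z=\langle\sigma,z\rangle .
\]
Then $\Pi\Lambda_0$ is the identity, and $\|\Pi x\|_2\le(\EE x^2)^{1/2}\le\|x\|_\infty$ by Bessel's inequality. Let $\zeta$ be a centered Gaussian vector in $\ker\Pi$, with standard deviation $6kd\sqrt D$ in each direction of that subspace for the usual Euclidean norm of $\RR^D$. Let $\widetilde\PP$ be the law of $(\Lambda_0z+\zeta,y)$, where $(z,y)\sim\PP$ is independent of $\zeta$. The first property holds.

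\textbf{A lift adapted to the network.} Let $f$ be a shallow network of width $2^k$ on $\RR^D$. There is a subspace $\mathcal G\subset L^1(\Omega)$ of dimension at most $2^k$ such that $f(x)$ depends only on the numbers $\EE[gx]$ for $g\in\mathcal G$.

By Auerbach's lemma, $\mathcal G$ has a basis $(g_i)$ with $\EE|g_i|=1$ in which all coefficients of any $g\in\mathcal G$ are at most $\EE|g|$ in absolute value. Let $S$ be the event $\sum_i|g_i|\le12\cdot2^k$. Its complement has probability at most $1/12$, and
\[
|g|\one_S\le12\cdot2^k\,\EE|g|\qquad(g\in\mathcal G).
\]
Let $\Sigma=\EE[\one_S\,\sigma\sigma^\top]$. By~\eqref{eq:moments} and the Cauchy--Schwarz inequality, $\langle a,\Sigma a\rangle\ge1-\sqrt{3/12}=1/2$ for unit vectors $a$. Define
\[
\Lambda z=\one_S\,\langle\sigma,\Sigma^{-1}z\rangle .
\]
Then $\Pi\Lambda$ is also the identity. For $g\in\mathcal G$ with $\EE|g|=1$, H\"older's inequality for the probability density $|g|$ and~\eqref{eq:moments} give
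\[
|\EE[g\,\Lambda z]|\le\Big(\EE\big[|g|\one_S\langle\sigma,\Sigma^{-1}z\rangle^{2k}\big]\Big)^{1/(2k)}\le(12\cdot2^k)^{1/(2k)}\sqrt{2k}\cdot2\|z\|_2\le4\sqrt{2k}\,\|z\|_2\le k\|z\|_2 .
\]
By the Hahn--Banach theorem, the functional $g\mapsto\EE[g\,\Lambda z]$ extends from $\mathcal G$ to $L^1(\Omega)$ with norm at most $k\|z\|_2$. So for every $z\in\RR^d$ there is $x_z\in\RR^D$ such that
\begin{equation}
\label{eq:simulate}
\|x_z\|_\infty\le k\|z\|_2,\qquad f(x+\Lambda z)=f(x+x_z)\quad\text{for all }x .
\end{equation}

\textbf{Comparison of the risks.} For fixed $\zeta$, the function $f_\zeta(z)=f(\Lambda z+\zeta)$ is a shallow network of width $2^k$ on $\RR^d$. By~\eqref{eq:simulate}, a successful $\ell_2$ attack of size $\varepsilon$ on $f_\zeta$ at $z$ yields a successful $\ell_\infty$ attack of size $k\varepsilon$ on $f$ at $\Lambda z+\zeta$. Hence $f$ has adversarial risk at least $V$ under the law of $(\Lambda z+\zeta,y)$.

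For $z\in\{0,1\}^d$, the vector $(\Lambda-\Lambda_0)z$ belongs to $\ker\Pi$. Its entries are at most $3d$ in absolute value, so its Euclidean norm is at most $3d\sqrt D$. Translating an isotropic Gaussian moves it in total variation by at most the length of the translation divided by the standard deviation. The law of $(\Lambda z+\zeta,y)$ is therefore within $\frac1{2k}$ of $\widetilde\PP$, which proves the second property.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} and of the Corollaries}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $p<\infty$ and take $\PP=\PP_k$. Parts 1 and 3 follow from Proposition~\ref{prop:mixture}, even at budget $k^2\varepsilon$, because $\max(-1,\min(1,t))=(t+1)_+-(t-1)_+-1$.

Suppose that a shallow network of width $2^k$ has adversarial risk less than $\frac12-\frac1{2k}$ at budget $\varepsilon$. By Proposition~\ref{prop:embedding} and Theorem~\ref{thm:rank}, the sign-rank of $F_J$ is $O(2^{21k}d^8)$. By Theorem~\ref{thm:cm}, it is at least $2^{c_0k^{5/4}}$. Since $d$ is polynomial in $k$, this is impossible for large $k$. Part 2 follows, with the stronger bound $\frac12-\frac1{2k}$.

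For $p=\infty$, apply Proposition~\ref{prop:infty} to the distribution and the budget $\varepsilon$ just obtained for $p=2$. Take $\varepsilon'=k\varepsilon$ as the new budget. The second property gives the lower bound $\frac12-\frac1k$ at budget $\varepsilon'$. By the first property, composing the networks of Proposition~\ref{prop:mixture} with $\Pi$ gives parts 1 and 3 at budget $k^2\varepsilon=k\varepsilon'$. This composition does not change the number of units.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gap}]
The adversarial risk is nondecreasing in the budget, and the sets $\FF_M$ are nested. Subtract the bound of part 1 from that of part 2.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:trees}]
The indicator of a leaf is a function of the left coordinates times a function of the right coordinates. The same is true of $e^{-b\|x-z\|_2^2}$. For both models, the matrix $f(x_u+x'_v)$ therefore has rank at most $2^k+1$. The lower bounds follow from Proposition~\ref{prop:embedding} and Theorem~\ref{thm:cm}. For the mixture, repeat the proof of Proposition~\ref{prop:mixture}, replacing each gate $g$ by the tree that tests whether its one or two input coordinates all exceed $1/2$.
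\end{proof}

\subsection{Proof of Proposition~\ref{prop:converse}}

\begin{proof}
Write $\mu=\sum_{j=1}^L\lambda_j\delta_{f_j}$, and let $e(x,y)$ be its adversarial loss at $(x,y)$ with budget $\varepsilon$. Let $\xi$ be uniform on $[-\gamma/d,\gamma/d]^d$, and put
\[
g_j(x)=\EE\,\sign f_j(x+\xi),\qquad g=\sum_j\lambda_jg_j .
\]
Since $\|\xi\|_p\le\gamma$,
\begin{equation}
\label{eq:smooth}
yg(x')\ge1-2e(x,y)\qquad\text{whenever }\|x'-x\|_p\le\varepsilon-\gamma .
\end{equation}
Each $g_j$ takes values in $[-1,1]$. Comparing the law of $\xi$ with its translates shows that $g_j$ is $(d^{3/2}/\gamma)$-Lipschitz for the Euclidean norm. It depends only on the orthogonal projection of $x$ onto the span of the first-layer weights of $f_j$. This span has dimension $m'\le\min(m,d)$. In an orthonormal basis of it, all attacked inputs project into $[-R',R']^{m'}$, where $R'=2R\sqrt d$.

Extend $g_j$ from this cube, by reflections, to a $4R'$-periodic function with the same Lipschitz constant. Convolve it with the Fej\'er kernel of order $T$ in each variable. This kernel is a probability density with first absolute moment $O(R'/\sqrt T)$. The uniform error is thus $O(m'd^{3/2}R'/(\gamma\sqrt T))$, which is at most $\delta/2$ for some $T=(2dR/(\gamma\delta))^{O(1)}$.

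The result is a sum of at most $n=(2T+1)^{m'}$ terms $a\cos(\langle w,x\rangle+b)$ with $|a|\le1$. On the cube, each argument ranges over an interval of length $O(dT)$. Piecewise linear interpolation approximates each term within $\delta/(2n)$ using $O(dTn/\delta)$ ReLU units. Summing over the terms and over $j$ gives a shallow network $\hat g$ of the stated width, with $|\hat g-g|\le\delta$ on all attacked inputs.

Let $\vartheta$ be uniform on $[-1,1]$. By~\eqref{eq:smooth}, the network $\hat g-\vartheta$ is robust at $(x,y)$ with budget $\varepsilon-\gamma$ whenever $y\vartheta<1-2e(x,y)-\delta$. This condition fails with probability at most $e(x,y)+\delta/2$. Averaging over $(x,y)$ shows that some value of $\vartheta$ gives the required network.
\end{proof}

\end{document}
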